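# A Short Proof of Existence and Uniqueness for the Linear Complementarity Problem of Two-Sided Contact

Claude

*Autonomous unpublished manuscript*

**Abstract**: Xu et al. recently showed that a class of linear complementarity problems (LCPs) arising in beam contact has exactly one solution, even though the matrix is singular. This paper gives a simpler proof. Adding a positive constant to the entries that link opposite contacts leaves the solution set unchanged, and for a small constant it makes every diagonal block positive definite. Existence and uniqueness then follow together, in the original variables. The only outside result used is the contraction principle. The proof covers the full block triangular theorem and does not need its symmetry assumption.

*Keywords*: Linear Complementarity Problem; Existence; Uniqueness; Exact Regularization; Contact Problem.

## 1. INTRODUCTION

For $\boldsymbol q\in\mathbb R^m$ and $\boldsymbol M\in\mathbb R^{m\times m}$, a solution of the linear complementarity problem (LCP) $(\boldsymbol q,\boldsymbol M)$ is a vector $\boldsymbol z\in\mathbb R^m$ such that

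$$\boldsymbol 0\le \boldsymbol z\ \perp\ \boldsymbol q+\boldsymbol M\boldsymbol z\ge \boldsymbol 0. \tag{1}$$

**Remark 1**. The notation $\boldsymbol 0\le\boldsymbol z\perp\boldsymbol w\ge\boldsymbol 0$ means that $z_k\ge0$, $w_k\ge0$ and $z_kw_k=0$ for every $k$. The vector $\boldsymbol z^+$ has entries $\max(z_k,0)$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. A matrix $\boldsymbol N$, symmetric or not, is called positive definite if there is a $\mu>0$ with $\boldsymbol x^T\boldsymbol N\boldsymbol x\ge\mu\|\boldsymbol x\|^2$ for all $\boldsymbol x$.

An LCP with a positive definite matrix has exactly one solution [1]. A body confined between two walls does not fit this case directly, because opposite contacts produce opposite rows of $\boldsymbol M$. Xu et al. [2] proved that the solution nevertheless exists and is unique, first for a beam model (their Theorem 7) and then for a block triangular family (their main result, Theorem 8).

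The contribution of this paper is the observation that the singularity can be removed without changing the solutions. Let $\boldsymbol J$ be the permutation matrix that exchanges opposite contacts. We show that $(\boldsymbol q,\boldsymbol M+\varepsilon\boldsymbol J)$ has the same solutions for every $\varepsilon\ge0$, and that its diagonal blocks are positive definite for small $\varepsilon>0$. Unlike the usual regularization $\boldsymbol M+\varepsilon\boldsymbol I$, this one is exact, so no limit has to be taken.

Section 2 recalls the beam problem and the earlier work. Section 3 contains the whole proof, and Section 4 summarizes it.

## 2. PROBLEM STATEMENT IN BEAM CONTACT

In directional drilling, a beam carries $n$ stabilizers, each of which may touch the lower wall of the borehole, touch the upper wall, or float. The lower and upper contact forces $\boldsymbol F_l,\boldsymbol F_u\in\mathbb R^n$ solve (1) with

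$$\boldsymbol z=\begin{bmatrix}\boldsymbol F_l\\ \boldsymbol F_u\end{bmatrix},\qquad
\boldsymbol M=\begin{bmatrix}\boldsymbol K&-\boldsymbol K\\-\boldsymbol K&\boldsymbol K\end{bmatrix},\qquad
\boldsymbol q=\begin{bmatrix}\tilde{\boldsymbol q}+\boldsymbol y^*\\-\tilde{\boldsymbol q}+\boldsymbol y^*\end{bmatrix}. \tag{2}$$

Here $\boldsymbol K$ is symmetric positive definite, $\tilde{\boldsymbol q}$ describes the loads, and $\boldsymbol y^*$ lists the nominal clearances, all positive. The entries of $\boldsymbol q+\boldsymbol M\boldsymbol z$ are the gaps to the walls.

The model is due to Shakib, Detournay and van de Wouw [3]. According to [2], uniqueness had previously been proved only for $n=1$. The proof in [2] imports three theorems from [1]: feasible semi-definite LCPs are solvable, two solutions of a symmetric semi-definite LCP are cross-complementary and have the same gaps, and cross-complementarity makes the solution set convex. It obtains existence from a feasible point. It obtains uniqueness by computing the null space of $\boldsymbol M$ and expanding $\boldsymbol F_l^T\boldsymbol F_u$ along a segment of solutions.

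We know of no other published proof of the block theorem, but standard convex optimization offers a second route. One passes to the net force $\boldsymbol F_l-\boldsymbol F_u$, inverts $\boldsymbol K$, identifies the optimality conditions of a quadratic program over a box, and then recovers the two forces. The proof below needs neither the semi-definite theory of the first route nor the change of variables, inverse and optimality conditions of the second. Both routes also use symmetry, and both must check a hypothesis on the updated right-hand side at each block. Neither is needed here.

Several ingredients are borrowed. Theorem 1 is classical [1], and its proof is the contraction argument of Lions and Stampacchia [4]. The fact that opposite forces cannot both be positive, and the idea of solving one block at a time, appear in [2]. The matrix in (2) also occurs in support vector regression, where uniqueness was studied by Burges and Crisp [5]. Adding a quadratic term that vanishes at the solutions is an old device in 0–1 programming [6], and, as we recall it, a product of paired variables is used in a related way in [7]. We have not found Theorem 2, or its application to this problem, in the literature.

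## 3. PROOF OF EXISTENCE AND UNIQUENESS

### *3.1 Supporting definition and theorem.*

*Definition 1.* An LCP $(\boldsymbol q,\boldsymbol M)$ is *paired* if its indices are partitioned into pairs $\{k,k'\}$ such that rows $k$ and $k'$ of $\boldsymbol M$ add up to zero and $q_k+q_{k'}>0$. The permutation matrix that exchanges the two members of every pair is denoted by $\boldsymbol J$.

*Theorem 1* (classical). If $\boldsymbol N$ is positive definite, the LCP $(\boldsymbol r,\boldsymbol N)$ has exactly one solution for every $\boldsymbol r$.

*Proof:*

Take $\mu$ as in Remark 1 and put $\tau=\mu/\|\boldsymbol N\|^2$. For scalars, $0\le z\perp w\ge0$ is equivalent to $z=(z-\tau w)^+$. The solutions are therefore the fixed points of
$$T(\boldsymbol z)=\big(\boldsymbol z-\tau(\boldsymbol r+\boldsymbol N\boldsymbol z)\big)^+ .$$
Taking positive parts does not increase distances, so
$$\|T(\boldsymbol z+\boldsymbol d)-T(\boldsymbol z)\|^2\le\|\boldsymbol d-\tau\boldsymbol N\boldsymbol d\|^2\le\big(1-2\tau\mu+\tau^2\|\boldsymbol N\|^2\big)\|\boldsymbol d\|^2=(1-\tau\mu)\|\boldsymbol d\|^2 .$$
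Thus $T$ is a contraction of Euclidean space, and it has exactly one fixed point. □

### *3.2 Invariance of the solution set.*

*Theorem 2.* If $(\boldsymbol q,\boldsymbol M)$ is paired, the LCP $(\boldsymbol q,\boldsymbol M+\varepsilon\boldsymbol J)$ has the same solutions for all $\varepsilon\ge0$.

*Proof:*

Fix $\boldsymbol z\ge\boldsymbol 0$ and one pair of indices. Let $u,v$ be the entries of $\boldsymbol z$ at these indices, and let $g,h$ be the corresponding entries of $\boldsymbol q+\boldsymbol M\boldsymbol z$. By Definition 1, $g+h>0$. On this pair, the LCP $(\boldsymbol q,\boldsymbol M+\varepsilon\boldsymbol J)$ requires

$$0\le u\perp g+\varepsilon v\ge0,\qquad 0\le v\perp h+\varepsilon u\ge0. \tag{3}$$

It suffices to check that the truth of (3) does not depend on $\varepsilon$.

- If $u=v=0$, then $\varepsilon$ does not appear.
- If $u>0=v$, then (3) says that $g=0$ and $h+\varepsilon u\ge0$. This is equivalent to $g=0$ alone, since $g=0$ forces $h>0$. The case $v>0=u$ is symmetric.
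- If $u,v>0$, then (3) fails for every $\varepsilon\ge0$, since $g+\varepsilon v$ and $h+\varepsilon u$ have a positive sum and cannot both vanish. □

Physically, when a stabilizer presses on one wall, the added term moves the opposite wall farther away. That wall was not being touched, so the equilibrium is unaffected.

### *3.3 Existence and uniqueness of solution.*

*Theorem 3* (Theorem 7 in [2]). The beam contact LCP (2) has exactly one solution.

*Proof:*

The problem is paired by $k'=k+n$, since $q_k+q_{k+n}=2y_k^*>0$. Choose $\varepsilon>0$ with $\boldsymbol x^T\boldsymbol K\boldsymbol x\ge\varepsilon\|\boldsymbol x\|^2$ for all $\boldsymbol x$. For any $\boldsymbol z$ with halves $\boldsymbol u,\boldsymbol v\in\mathbb R^n$,

$$\begin{aligned}\boldsymbol z^T(\boldsymbol M+\varepsilon\boldsymbol J)\boldsymbol z&=(\boldsymbol u-\boldsymbol v)^T\boldsymbol K(\boldsymbol u-\boldsymbol v)+2\varepsilon\,\boldsymbol u^T\boldsymbol v\\&\ge\varepsilon\|\boldsymbol u-\boldsymbol v\|^2+2\varepsilon\,\boldsymbol u^T\boldsymbol v=\varepsilon\|\boldsymbol z\|^2 .\end{aligned} \tag{4}$$

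Hence $(\boldsymbol q,\boldsymbol M+\varepsilon\boldsymbol J)$ has exactly one solution by Theorem 1, and so does $(\boldsymbol q,\boldsymbol M)$ by Theorem 2. □

For example, when $n=1$ and $\varepsilon=K$, the new matrix is $K\boldsymbol I$. One reads off $F_l=(-\tilde q-y^*)^+/K$ and $F_u=(\tilde q-y^*)^+/K$.

**Remark 2**. Theorem 7 in [2] refers back to a statement in which $\boldsymbol K$ is only called nonsingular, but both the model and the proof there assume positive definiteness. Nonsingularity alone does not give uniqueness: for $n=1$, $K=-1$, $\tilde q=0$ and $y^*=1$, the vectors $(0,0)$, $(1,0)$ and $(0,1)$ are all solutions.

### *3.4 Generalization.*

*Theorem 4.* Let

$$\boldsymbol M=\begin{bmatrix}\boldsymbol M_{11}&&\\ \vdots&\ddots&\\ \boldsymbol M_{t1}&\cdots&\boldsymbol M_{tt}\end{bmatrix},\qquad \boldsymbol q=\begin{bmatrix}\boldsymbol q_1\\ \vdots\\ \boldsymbol q_t\end{bmatrix},$$

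where the blocks above the diagonal are zero and

$$\boldsymbol M_{ii}=\begin{bmatrix}\boldsymbol K_i&-\boldsymbol K_i\\-\boldsymbol K_i&\boldsymbol K_i\end{bmatrix},\qquad
\boldsymbol M_{ij}=\begin{bmatrix}\boldsymbol B_{ij}\\-\boldsymbol B_{ij}\end{bmatrix}\ \ (j<i),\qquad
\boldsymbol q_i=\begin{bmatrix}\boldsymbol q_{i1}\\ \boldsymbol q_{i2}\end{bmatrix}.$$

Suppose that each $\boldsymbol K_i\in\mathbb R^{n_i\times n_i}$ is positive definite and that each $\boldsymbol q_{i1}+\boldsymbol q_{i2}\in\mathbb R^{n_i}$ has positive entries. The matrices $\boldsymbol B_{ij}\in\mathbb R^{n_i\times 2n_j}$ are arbitrary. Then the LCP $(\boldsymbol q,\boldsymbol M)$ has exactly one solution.

*Proof:*

The problem is paired by matching the two halves of each block. Choose $\varepsilon>0$ with $\boldsymbol x^T\boldsymbol K_i\boldsymbol x\ge\varepsilon\|\boldsymbol x\|^2$ for all $i$ and $\boldsymbol x$. By Theorem 2, we may replace $\boldsymbol M$ with $\boldsymbol N=\boldsymbol M+\varepsilon\boldsymbol J$. This changes only the diagonal blocks, and each $\boldsymbol N_{ii}$ is positive definite by (4).

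The $i$th block of conditions now says that $\boldsymbol z_i\in\mathbb R^{2n_i}$ solves the LCP
$$\Big(\boldsymbol q_i+\sum_{j<i}\boldsymbol M_{ij}\boldsymbol z_j,\ \ \boldsymbol N_{ii}\Big).$$
By Theorem 1, there is exactly one choice for each of $\boldsymbol z_1,\dots,\boldsymbol z_t$ in turn. □

Theorem 8 in [2] is the special case in which every $\boldsymbol K_i$ is symmetric and $\boldsymbol B_{ij}=\begin{bmatrix}\widetilde{\boldsymbol K}_{ij}&-\widetilde{\boldsymbol K}_{ij}\end{bmatrix}$ with $\widetilde{\boldsymbol K}_{ij}\in\mathbb R^{n_i\times n_j}$.

## 4. CONCLUSIONS

The singular LCP of two-sided contact has the same solutions as a positive definite LCP with the same unknowns and the same vector $\boldsymbol q$. The theorem of Xu et al. thus reduces to the scalar check (3), the inequality (4), and a classical contraction argument applied block by block. Each hypothesis has one role: positive clearance makes the change of matrix exact, and positive definiteness of the $\boldsymbol K_i$ makes the new diagonal blocks positive definite. As a consequence, any solver for positive definite LCPs can be applied to these blocks with no regularization error.
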